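# Selecting between absolute and relative velocity protocols against disturbance on directed graphs with a spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For double integrators on a connected undirected graph, Wang, Zhou, Zhang, Liu and Zheng proved that the sign of $\lambda_2-1$ decides whether absolute or relative velocity feedback gives the smaller $\mathcal L_2$ gain from disturbance to consensus error. We extend this theorem to all weighted directed graphs with a spanning tree, without assuming a normal or diagonalizable Laplacian. The algebraic connectivity $\lambda_2$ splits into three indices $\sigma\le\mu\le\nu$, where $\sigma$ is the smallest singular value of the reduced Laplacian. If $\sigma\ge1$, the relative protocol is at least as good for all control gains. For all sufficiently damped gains, the relative protocol is at least as good if $\mu>1$, and the absolute protocol is at least as good if $\nu<1$. These two conclusions fail on every graph with $\mu<1$ and $\nu>1$, respectively, and $\mu=\nu$ exactly when the reduced Laplacian is symmetric. We also prove that uniformly weakening the edges makes the absolute protocol at least as good for all gains if and only if $\nu<\infty$.

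**Keywords:** Multi-agent systems; Second-order consensus; Directed graphs; $\mathcal L_2$ gain; Protocol selection

## 1. Introduction

A multi-agent system (MAS) of double integrators needs damping in order to reach consensus. Under the absolute velocity protocol [2], each agent damps its own velocity. Under the relative velocity protocol [3], it damps the differences between its velocity and those of its neighbors. A designer who can implement both needs to know which one rejects disturbances better.

Wang et al. [1] answered this question for connected undirected graphs by computing both $\mathcal L_2$ gains in closed form. Their main result [1, Theorem 3] holds for all control gains: the absolute protocol is at least as good if $\lambda_2<1$, the relative protocol is at least as good if $\lambda_2>1$, and the two tie if $\lambda_2=1$. Related formulas for swing dynamics appear in [10].

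On directed graphs, the gains that achieve consensus are known [4,5], and the stability of growing networks is studied in [6,7]. Oral, Mallada and Gayme [8] computed $H_2$-type metrics on general digraphs. For the $\mathcal L_2$ gain, Pirani, Sandberg and Johansson [9] showed that first-order leader-follower networks are governed by the smallest singular value of the grounded Laplacian, and they proposed the second-order directed case for further research. To our knowledge, the $\mathcal L_2$ gains of the two protocols have not been compared on general digraphs.

The obstacle is that a non-normal Laplacian cannot be split into orthogonal scalar modes, as is done in [1]. We instead fix a test vector and compare the two closed loops at different, possibly complex, frequencies. For digraphs with a spanning tree, position gain $\alpha$ and velocity gain $\beta$, this yields the following results.

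1) The $\mathcal L_2$ gain of the relative protocol at $(\alpha,\beta)$ never exceeds that of the absolute protocol at $(\alpha,\sigma\beta)$. Hence $\sigma\ge1$ selects the relative protocol for all gains (Theorem 3).

2) When $\beta^2/\alpha$ is large, selection is governed by two thresholds, $\mu=1$ and $\nu=1$. Both are exact on every graph, apart from the boundary values themselves. We also identify all graphs on which the protocols tie for all gains. The resulting Theorem 4 contains [1, Theorem 3] as its undirected case.

3) We give a condition under which the absolute protocol is at least as good for all gains (Theorem 5). It can be met by weakening the edges exactly when $\nu<\infty$. It also holds on leader-follower networks of any size whose followers have weighted in- and out-degrees at most $1/8$.

Section 2 sets up the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

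**Notations.** The imaginary unit is $\mathbf j$, and $\mathbf 1$ is the all-one vector. We write $X^\top$, $X^H$, $\|X\|$ and $\sigma_{\min}(X)$ for the transpose, conjugate transpose, spectral norm and smallest singular value of $X$. Vectors carry the Euclidean norm, $\|\cdot\|_\infty$ is the $H_\infty$ norm, and $\inf\emptyset=\infty$.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Let $\mathcal G$ be a digraph on $n\ge2$ vertices with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives information from agent $j$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. We write $\kappa\mathcal G$ for the graph with all weights multiplied by $\kappa>0$.

Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\Phi=QQ^\top$. The *reduced Laplacian* (see [12]) is $M=Q^\top LQ$. It satisfies $Q^\top L=MQ^\top$, and its eigenvalues are those of $L$ with one zero removed.

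**Lemma 1** ([11]). *$\mathcal G$ has a spanning tree if and only if all eigenvalues of $M$ have positive real parts.*

We assume throughout that $\mathcal G$ has a spanning tree. Put
$$\psi(\zeta)=\sigma_{\min}(M-\zeta I),\qquad \zeta\in\mathbb C.$$
The sublevel sets of $\psi$ are the pseudospectra of $M$ [13]. The function $\psi$ is $1$-Lipschitz, $\psi(\bar\zeta)=\psi(\zeta)$, and $\big|\psi(\zeta)-|\zeta|\big|\le\|M\|$.

**Definition 1.** The indices of $\mathcal G$ are
$$\sigma=\psi(0),\qquad h=\min_{t\in\mathbb R}\psi(\mathbf jt),\qquad \epsilon=\tfrac12\|M-M^\top\|,\qquad \mu=h\sup_{t\in\mathbb R}\frac{|t|}{\psi(\mathbf jt)},$$
$$\nu=\inf\Big\{c>0:\ \psi(\mathbf jt)^2\ge\sigma^2\big(1+t^2/c^2\big)\ \text{ for all }t\in\mathbb R\Big\}.\tag{1}$$

The indices do not depend on $Q$, and all are multiplied by $\kappa$ on $\kappa\mathcal G$. The number $\sigma$ is the smallest nonzero singular value of $\Phi L$, which equals $L$ for balanced graphs. The index $\mu$ is a ratio of two gains of the first-order network:
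$$\mu=\|s(sI+M)^{-1}\|_\infty\big/\|(sI+M)^{-1}\|_\infty .$$

Every eigenvalue $\lambda$ of $M$ satisfies
$$\sigma\le|\lambda|\le\|M\|,\qquad \operatorname{Re}\lambda\ge\psi(\mathbf j\operatorname{Im}\lambda)\ge h,\qquad|\operatorname{Im}\lambda|\le\epsilon.\tag{2}$$
We repeatedly use the maximum principle for the norm of a holomorphic matrix function. Applied to $(M-\zeta I)^{-1}$, it gives
$$\psi(\zeta)\ge h\qquad\text{if }\operatorname{Re}\zeta\le0.\tag{3}$$

For $p,d>0$, define the scalar gain
$$G(p,d)=\sup_{\omega\in\mathbb R}\sqrt{\frac{1+\omega^2}{(p-\omega^2)^2+d^2\omega^2}}.$$

**Lemma 2** ([1, Section 3]). *If $d^2\ge p^2+2p$, then $G(p,d)=1/p$. Otherwise*
$$G(p,d)=\Big[p^2-\big(\sqrt{(p+1)^2-d^2}-1\big)^2\Big]^{-1/2}.$$
*The function $G$ is continuous and nonincreasing in each variable.*

### 2.2. Problem statement

The agents obey $\dot x_i=v_i$ and $\dot v_i=u_i+w_i$, with disturbances $w_i\in\mathcal L_2[0,\infty)$. For gains $\alpha,\beta>0$, the absolute and relative protocols are, respectively,
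$$u_i=\alpha\sum_ja_{ij}(x_j-x_i)-\beta v_i,\tag{4}$$
$$u_i=\alpha\sum_ja_{ij}(x_j-x_i)+\beta\sum_ja_{ij}(v_j-v_i).\tag{5}$$
As in [1], the consensus error is $y=(\Phi x,\Phi v)$. Let $\gamma_1(\alpha,\beta)$ and $\gamma_2(\alpha,\beta)$ be the $\mathcal L_2$ gains from $w$ to $y$ under (4) and (5), with zero initial state.

For $\xi=Q^\top x$ we have $\|y\|^2=\|\xi\|^2+\|\dot\xi\|^2$ and $P_i(\mathrm d/\mathrm dt)\xi=Q^\top w$, where
$$P_1(s)=(s^2+\beta s)I+\alpha M,\qquad P_2(s)=s^2I+(\alpha+\beta s)M.$$
These reduced systems are controllable and fully observed. Thus $\gamma_i<\infty$ exactly when $\det P_i$ is Hurwitz, and then
$$\gamma_i=\max_{\omega\ge0,\ \|z\|=1}\frac{\sqrt{1+\omega^2}}{\|P_i(\mathbf j\omega)z\|}\ \ge\ \frac1{\alpha\sigma},\tag{6}$$
where $z$ is complex. In that case the maximum principle for $(1+s)P_i(s)^{-1}$ gives
$$|1+s|\,\|P_i(s)^{-1}\|\le\gamma_i\qquad\text{if }\operatorname{Re}s\ge0.\tag{7}$$

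**Lemma 3** ([4,5]; see also [6, Eqs. (5), (6)]). *With $\lambda$ ranging over the eigenvalues of $M$,*
$$\gamma_1<\infty\iff\frac{\beta^2}\alpha>\max_\lambda\frac{(\operatorname{Im}\lambda)^2}{\operatorname{Re}\lambda},\qquad\gamma_2<\infty\iff\frac{\beta^2}\alpha>\max_\lambda\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}.$$

**Definition 2.** One protocol *outperforms* the other if its $\mathcal L_2$ gain is no larger for all $\alpha,\beta>0$. It *outperforms the other under strong damping* if there is a constant $D$, depending on the graph, such that its $\mathcal L_2$ gain is no larger whenever $\beta^2/\alpha\ge D$.

The first notion is the one used in [1]. The second is natural on digraphs, where consensus itself requires a lower bound on $\beta^2/\alpha$.

## 3. Main results

The proofs use only that $M$ is a real matrix whose eigenvalues have positive real parts. For a complex unit vector $z$, write
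$$r=\|Mz\|,\qquad a+\mathbf jb=z^HMz.$$
The triples $(a,b,r^2)$ form the Davis–Wielandt shell of $M$ [14]. We have $\sigma\le r\le\|M\|$, $a^2+b^2\le r^2$ and $|b|\le\epsilon$. Replacing $z$ by $\bar z$ changes only the sign of $b$. Expanding the norms gives
$$\|(M-\mathbf jtI)z\|^2=r^2-2bt+t^2,\tag{8}$$
$$\|P_1(\mathbf j\omega)z\|^2=\alpha^2r^2+(\beta^2-2\alpha a)\omega^2+\omega^4+2\alpha\beta b\,\omega,\tag{9}$$
$$\|P_2(\mathbf j\omega)z\|^2=\alpha^2r^2+(\beta^2r^2-2\alpha a)\omega^2+\omega^4+2\beta b\,\omega^3.\tag{10}$$
We begin with two lemmas.

**Lemma 4.** *We have $\sigma\le\mu\le\nu$, and $\nu<\infty$ implies $h=\sigma$. Moreover, $\mu=\nu$ if and only if $M$ is symmetric. In that case $\sigma$, $h$, $\mu$ and $\nu$ all equal the smallest eigenvalue of $M$.*

**Proof.** Since $|t|/\psi(\mathbf jt)\to1$ as $|t|\to\infty$, we have $h\le\mu<\infty$. Choose $z$ and $t$ that minimize (8). Then $t=b$ and $h^2=r^2-b^2$. If $b=0$, then $\mu\ge h=r\ge\sigma$. If $b\ne0$, evaluating (8) at $t'=r^2/b$ gives $\psi(\mathbf jt')/|t'|\le h/r$, so again $\mu\ge r\ge\sigma$.

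If $\nu=\infty$, then $\mu<\nu$. Suppose $\nu<\infty$. Letting $t\to\infty$ in (1) shows that $\nu\ge\sigma>0$, so the inequality in (1) also holds at $c=\nu$. Hence $h=\sigma$, and
$$\frac{h|t|}{\psi(\mathbf jt)}\le\frac{\nu|t|}{\sqrt{\nu^2+t^2}}<\nu\qquad(t\in\mathbb R).$$
Thus $\mu\le\nu$. Equality requires the supremum to be approached at infinity, where the left side tends to $\sigma$. Then $\nu=\sigma$, and (8) gives $r^2-2bt\ge\sigma^2$ for all $t$ and $z$. So $b=0$ for all $z$, which means that $M$ is symmetric.

Conversely, if $M$ is symmetric, then $\sigma$ is its smallest eigenvalue and $\psi(\mathbf jt)^2=\sigma^2+t^2$. This gives $h=\mu=\nu=\sigma$. ∎

**Lemma 5.** *Let $d'\ge d>0$ and $\omega\in\mathbb R$. There is $u=p+\mathbf jq$ with $p\ge0$ such that $u^2+du=-\omega^2+\mathbf jd'\omega$, that is,*
$$q^2=\omega^2+p^2+dp,\qquad q(2p+d)=d'\omega.\tag{11}$$

**Proof.** On $p\ge0$, the function $(2p+d)^2(\omega^2+p^2+dp)$ increases from $d^2\omega^2$ to infinity. Choose $p$ where it equals $d'^2\omega^2$, and put $q=d'\omega/(2p+d)$. ∎

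### 3.1. Anti-disturbance capability with absolute velocity information

**Theorem 1.** *Let $\mathcal G$ have a spanning tree.*

1) *If $\nu<c<\infty$ and*
$$d^2:=\frac{\sigma^2\beta^2}{c^2}-\frac{\alpha\sigma\epsilon^2}{c^2-\sigma^2}>0,\tag{12}$$
*then $\gamma_1(\alpha,\beta)\le G(\alpha\sigma,d)$.*

2) *For every $\tau>0$,*
$$\lim_{\alpha\to\infty}\alpha\gamma_1(\alpha,\tau\alpha)=\Lambda_1(\tau):=\sup_{\omega\in\mathbb R}\frac{\sqrt{1+\omega^2}}{\psi(\mathbf j\tau\omega)}.$$

**Proof.** 1) By Lemma 4, $h=\sigma<c$. Condition (12) implies $\beta^2/\alpha>\epsilon^2/\sigma$, so $\gamma_1<\infty$ by (2) and Lemma 3.

Put $\theta=1-\sigma^2/c^2\in(0,1)$ and fix a unit vector $z$. By (1) and (8), $r^2-2bt+\theta t^2\ge\sigma^2$ for all $t$. Taking $t=b/\theta$ yields
$$\tilde r:=\sqrt{r^2-b^2/\theta}\ge\sigma.$$
Inserting $2\alpha\beta b\omega\ge-\theta\beta^2\omega^2-\alpha^2b^2/\theta$ into (9) gives
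$$\|P_1(\mathbf j\omega)z\|^2\ge(\alpha\tilde r-\omega^2)^2+\big[(1-\theta)\beta^2-2\alpha(a-\tilde r)\big]\omega^2.$$
If $a>\tilde r$, then $a+\tilde r\ge2\sigma$ and $a^2\le r^2-b^2$ give
$$2(a-\tilde r)\le\frac{a^2-\tilde r^2}{\sigma}\le\frac{b^2}{\sigma}\Big(\frac1\theta-1\Big)\le\frac{\sigma\epsilon^2}{c^2-\sigma^2}.$$
The resulting bound on $2(a-\tilde r)$ is trivial if $a\le\tilde r$. The square bracket is therefore at least $d^2$. By Lemma 2, the quotient in (6) is at most $G(\alpha\tilde r,d)\le G(\alpha\sigma,d)$.

2) Here $\beta^2/\alpha=\tau^2\alpha$, so $\gamma_1<\infty$ for large $\alpha$, and
$$\alpha\gamma_1=\sup_{\omega}\frac{\sqrt{1+\omega^2}}{\psi(\omega^2/\alpha-\mathbf j\tau\omega)}.$$
On bounded intervals the quotient converges uniformly to $\sqrt{1+\omega^2}/\psi(\mathbf j\tau\omega)$. For $|\omega|\ge W>\|M\|/\tau$, it is at most $\sqrt{1+W^2}/(\tau W-\|M\|)$, whatever the value of $\alpha$. As $W\to\infty$, this bound tends to $1/\tau\le\Lambda_1(\tau)$, which proves the limit. ∎

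### 3.2. Anti-disturbance capability with relative velocity information

**Theorem 2.** *Let $\mathcal G$ have a spanning tree.*

1) *If $\beta^2h^2>2\alpha\|M\|$, then $1/\gamma_2\ge\min\big\{\alpha\sigma,\ \sqrt{\beta^2h^2-2\alpha\|M\|}\big\}$.*

2) *If $h=\sigma$, then $\gamma_2\ge G\big(\alpha\sigma,\sqrt{\sigma^2\beta^2+4\alpha\epsilon}\big)$.*

3) *For every $\tau>0$,*
$$\lim_{\alpha\to\infty}\alpha\gamma_2(\alpha,\tau\alpha)=\Lambda_2(\tau):=\max\Big\{\frac1\sigma,\frac1{\tau h}\Big\}.$$

**Proof.** 1) The hypothesis implies $\beta^2/\alpha>1/h$, so $\gamma_2<\infty$ by (2) and Lemma 3. Equation (10) can be written as
$$\|P_2(\mathbf j\omega)z\|^2=\alpha^2r^2+\omega^2\big(\|(\beta M+\mathbf j\omega I)z\|^2-2\alpha a\big).\tag{13}$$
This is at least $\alpha^2\sigma^2+\omega^2(\beta^2h^2-2\alpha\|M\|)$, and (6) gives the claim.

2) We may assume $\gamma_2<\infty$. Take a real unit vector $z$ with $r=\sigma$, so that $b=0$. We claim that $\sigma-a\le2\epsilon$. This is clear if $\epsilon\ge\sigma$.

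If $\epsilon<\sigma$, let $a_0$ be the smallest eigenvalue of $(M+M^\top)/2$. Then $\psi(a_0)\le\epsilon<h$, so $a_0>0$ by (3). The Lipschitz property gives $\sigma-a_0\le\epsilon$, and the claim follows from $a\ge a_0$.

Now (10) yields
$$\|P_2(\mathbf j\omega)z\|^2\le(\alpha\sigma-\omega^2)^2+(\sigma^2\beta^2+4\alpha\epsilon)\omega^2,$$
and (6) gives the bound.

3) Part 1) shows that the upper limit is at most $\Lambda_2(\tau)$, and (6) gives $\alpha\gamma_2\ge1/\sigma$. Fix $t\ne0$ and a unit vector $z$ with $\|(M-\mathbf jtI)z\|=\psi(\mathbf jt)$. Using (13) with $\beta=\tau\alpha$ and $\omega=-\beta t$, we get
$$\gamma_2^{-2}\le\tau^2\alpha^2\psi(\mathbf jt)^2+2\alpha\|M\|+\frac{\|M\|^2}{\tau^2t^2}.$$
Hence $\liminf\alpha\gamma_2\ge1/(\tau\psi(\mathbf jt))$. The supremum of the right side over $t\ne0$ is $1/(\tau h)$. ∎

The next estimate holds for all gains. By the formulas of [1], it is an equality on undirected graphs.

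**Theorem 3.** *Let $\mathcal G$ have a spanning tree. For all $\alpha,\beta>0$,*
$$\gamma_2(\alpha,\beta)\le\gamma_1(\alpha,\sigma\beta).$$

**Proof.** We may assume that $\gamma:=\gamma_1(\alpha,\sigma\beta)$ is finite. Every eigenvalue of $M$ has modulus at least $\sigma$, so Lemma 3 gives $\gamma_2(\alpha,\beta)<\infty$.

Fix a unit vector $z$ and put
$$E(\omega)=\alpha^2r^2+(\beta^2r^2-2\alpha a)\omega^2+\omega^4.$$
For $\omega\in\mathbb R$, take $u$ from Lemma 5 with $d=\sigma\beta$ and $d'=r\beta$. By (11), $|1+u|^2\ge1+\omega^2$. Now use (9) with velocity gain $r\beta$, and (7) with velocity gain $\sigma\beta$:
$$E(\omega)+2\alpha r\beta b\,\omega=\big\|\big((u^2+\sigma\beta u)I+\alpha M\big)z\big\|^2\ge\frac{1+\omega^2}{\gamma^2}.$$
Since both signs of $\omega$ are allowed,
$$E(\omega)-2\alpha r\beta|b|\,\omega\ge\frac{1+\omega^2}{\gamma^2}\qquad(\omega\ge0).\tag{14}$$
By (6) and (10), it suffices to prove
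$$E(\omega)-2\beta|b|\,\omega^3\ge\frac{1+\omega^2}{\gamma^2}\qquad(\omega\ge0).\tag{15}$$

(I) $\omega^2\le\alpha r$. Then $\omega^3\le\alpha r\omega$, and (15) follows from (14).

(II) $\omega^2>\alpha r$. Put $\omega'=\alpha r/\omega<\omega$. Then $E(\omega')/\omega'^2=E(\omega)/\omega^2$, and (14) at $\omega'$ gives
$$\frac{E(\omega)-2\beta|b|\omega^3}{\omega^2}=\frac{E(\omega')-2\alpha r\beta|b|\omega'}{\omega'^2}\ge\frac{1+\omega'^{-2}}{\gamma^2}\ge\frac{1+\omega^{-2}}{\gamma^2}.$$
Multiplying by $\omega^2$ proves (15). ∎

### 3.3. Protocol selection on directed graphs

We can now prove the main theorem.

**Theorem 4.** *Let $\mathcal G$ be a weighted digraph with a spanning tree.*

1) *If $\nu<1$, the absolute protocol outperforms the relative one under strong damping. Explicitly, $\gamma_1\le\gamma_2$ whenever*
$$\frac{\beta^2}{\alpha}\ge D_0:=\frac{8\epsilon}{\sigma^2(1-\nu^2)}+\frac{4\epsilon^2}{\sigma(1-\nu^2)^2}.\tag{16}$$
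*If $1<\nu\le\infty$, there are gains with arbitrarily large $\beta^2/\alpha$ for which $\gamma_2<\gamma_1$.*

2) *If $\mu>1$, the relative protocol outperforms the absolute one under strong damping. If $\sigma\ge1$, it does so for all gains. If $\mu<1$, there are gains with arbitrarily large $\beta^2/\alpha$ for which $\gamma_1<\gamma_2$.*

3) *We have $\gamma_1=\gamma_2$ for all gains if and only if $M$ is symmetric and $\sigma=1$.*

**Proof.** 1) Let $g=1-\nu^2>0$, and define $c>0$ by $c^2=1-g/2$. Then $c>\nu$, $c^{-2}\ge1+g/2$ and $c^2-\sigma^2\ge g/2$. By (16), the number in (12) satisfies
$$d^2\ge\sigma^2\beta^2+\frac{g\sigma^2\beta^2}2-\frac{2\alpha\sigma\epsilon^2}{g}\ge\sigma^2\beta^2+4\alpha\epsilon.$$
Since $h=\sigma$, Theorems 1 and 2 give
$$\gamma_1\le G(\alpha\sigma,d)\le G\big(\alpha\sigma,\sqrt{\sigma^2\beta^2+4\alpha\epsilon}\big)\le\gamma_2.$$

Now let $\nu>1$ and take $\tau=\sigma/h$, so that $\Lambda_2(\tau)=1/\sigma$. If $h<\sigma$, then $\Lambda_1(\tau)\ge1/h>1/\sigma$. If $h=\sigma$, then $\tau=1$, and $\Lambda_1(1)>1/\sigma$ because the inequality in (1) fails for $c=1$ at some $t$. In both cases $\gamma_2<\gamma_1$ for $\beta=\tau\alpha$ and all large $\alpha$.

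2) The assertion for $\sigma\ge1$ will follow from Theorem 3 once we know that $\gamma_1$ is nonincreasing in $\beta$. Let $\beta'\ge\beta$ and $\gamma_1(\alpha,\beta)<\infty$. By Lemma 3, $\gamma_1(\alpha,\beta')<\infty$. Lemma 5 with $(d,d')=(\beta,\beta')$ and (7) give
$$\big\|\big((-\omega^2+\mathbf j\beta'\omega)I+\alpha M\big)z\big\|\ge\frac{|1+u|}{\gamma_1(\alpha,\beta)}\ge\frac{\sqrt{1+\omega^2}}{\gamma_1(\alpha,\beta)}$$
for every unit vector $z$. Thus $\gamma_1(\alpha,\beta')\le\gamma_1(\alpha,\beta)$, as required.

Let $\mu>1$, and choose $t$ with $\psi(\mathbf jt)<h|t|$. At $\omega=-\alpha t/\beta$ we have $P_1(\mathbf j\omega)=\alpha(M-\mathbf jtI)-\omega^2I$. Therefore
$$\frac1{\gamma_1}\le\frac{\alpha\psi(\mathbf jt)+\omega^2}{|\omega|}=\beta\Big(\frac{\psi(\mathbf jt)}{|t|}+|t|\frac{\alpha}{\beta^2}\Big).$$
Once $\beta^2/\alpha$ exceeds a constant depending only on $M$, the right side is smaller than $\beta\sqrt{h^2-2\|M\|\alpha/\beta^2}$. Also $1/\gamma_1\le\alpha\sigma$. Theorem 2 then gives $\gamma_2\le\gamma_1$.

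Let $\mu<1$, and take $0<\tau<1-\mu$. Then
$$\tau\Lambda_1(\tau)=\sup_t\frac{\sqrt{\tau^2+t^2}}{\psi(\mathbf jt)}\le\frac{\tau+\mu}h<\frac1h\le\tau\Lambda_2(\tau).$$
So $\gamma_1<\gamma_2$ for $\beta=\tau\alpha$ and all large $\alpha$.

3) If $\gamma_1\equiv\gamma_2$, parts 1) and 2) give $\nu\le1\le\mu$. By Lemma 4, $M$ is symmetric and $\sigma=1$. Conversely, in that case $\epsilon=0$ and $\nu=h=1$. Letting $c\downarrow1$ in Theorem 1, and then using Theorems 2 and 3, we obtain $\gamma_1\le G(\alpha,\beta)\le\gamma_2\le\gamma_1$. ∎

**Remark 1.** On a connected undirected graph, $\sigma=\mu=\nu=\lambda_2$ and $D_0=0$, so Theorem 4 gives all three statements of [1, Theorem 3]. If $M$ is not symmetric, the interval $1/\nu<\kappa<1/\mu$ is nonempty by Lemma 4. For such $\kappa$, neither protocol outperforms the other on $\kappa\mathcal G$, even under strong damping. The existence of a single switching point therefore characterizes symmetric reduced Laplacians.

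The restriction on the gains in part 1) cannot be dropped in general (Example 3). The next theorem removes it under a stronger graph condition.

**Theorem 5.** *Let $\mathcal G$ have a spanning tree. Suppose that $\|M\|\le1/4$ and that $\psi(\zeta)\ge\sigma$ whenever $|1-8\zeta|\ge1$. Then the absolute protocol outperforms the relative one for all gains.*

**Proof.** The function $(1-8\zeta)(M-\zeta I)^{-1}$ is holomorphic on $|1-8\zeta|\ge1$, including at infinity. The maximum principle gives
$$\psi(\zeta)\ge\sigma|1-8\zeta|\qquad\text{if }|1-8\zeta|\ge1.\tag{17}$$

We may assume $\gamma_2<\infty$. All eigenvalues of $M$ have modulus below $1$, so $\gamma_1<\infty$ by Lemma 3. Put
$$k=\beta/\sqrt\alpha,\qquad\Gamma_i=\alpha\gamma_i,\qquad F(s)=\big(s^2I+(1+ks)M\big)^{-1}.$$
After rescaling $s$ by $\sqrt\alpha$, (6) and (7) give
$$\Gamma_2\ge1/\sigma,\qquad|1+\sqrt\alpha\,s|\,\|F(s)\|\le\Gamma_2\quad(\operatorname{Re}s\ge0).\tag{18}$$
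Moreover, $\Gamma_i^2$ is the maximum of $(1+\alpha t^2)/f_i$ over $t\ge0$ and unit vectors $z$, where
$$f_1=r^2+(k^2-2a)t^2+t^4+2kbt,\qquad f_2=r^2+(k^2r^2-2a)t^2+t^4+2kbt^3.$$

Fix a maximizer $(t,z)$ for $\Gamma_1$. If $t=0$, then $\Gamma_1=1/\sigma\le\Gamma_2$. So let $t>0$. Then $b\le0$, since otherwise $\bar z$ would give a larger value. Also $t^2\le r\le1/4$. Otherwise, replacing $t$ by $r/t<t$ would not increase $f_1/t^2$ and would strictly increase $(1+\alpha t^2)/t^2$.

If $kt\ge8/15$, then $|b|\le r\le1/4$ gives
$$f_2-f_1=-k^2t^2(1-r^2)+2k|b|t(1-t^2)\le kt\Big(\frac12-\frac{15}{16}kt\Big)\le0,$$
so $\Gamma_1\le\Gamma_2$. Assume from now on that $kt<8/15$, and put
$$\zeta=t^2-\mathbf jkt,\qquad\rho=|\zeta|,\qquad\eta=t^2+k^2.$$
Then $\rho<3/5$, $\rho^2=t^2\eta$, $\rho\le\eta$, and $\Gamma_1=\sqrt{1+\alpha t^2}/\psi(\zeta)$.

Apply Lemma 5 with $d=k$, $d'=k/\rho$ and $\omega=-t/\rho$. It gives $u=p+\mathbf jq$ with $p\ge0$ and $u(u+k)=-1/\zeta$. The point $s_0=1/u$ satisfies $\operatorname{Re}s_0\ge0$ and $s_0^2=-\zeta(1+ks_0)$. Hence $F(s_0)^{-1}=(1+ks_0)(M-\zeta I)$, and
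$$\Gamma_1=\sqrt{1+\alpha t^2}\;|1+ks_0|\;\|F(s_0)\|.\tag{19}$$

Let $\vartheta=1+2p/k$. By (11), $q^2\vartheta^2=t^2/\rho^4$ and $q^2\ge t^2/\rho^2$. In addition, $q^2\le|u||u+k|=1/\rho$. These relations give
$$1\le\vartheta\le\frac1\rho,\qquad\vartheta^2\ge\frac1{\rho\eta}\ge\frac1{\eta^2},\qquad t^2|u+k|^2=\frac{t^2}{\rho^2|u|^2}\le\rho^2\vartheta^2.\tag{20}$$

We claim that
$$(1+A^2k^2t^2)\,|1+ks_0|^2\le|1+Aks_0|^2\qquad\text{for all }A\ge A_0:=\frac1{1-\rho}.\tag{21}$$
Multiply (21) by $|u|^2/k^2$. By (20), it is enough to show that
$$(\vartheta-1)(A-1)+A^2-1-A^2\rho^2\vartheta^2\ge0.$$
The left side is concave in $\vartheta$. Its values at $\vartheta=1$ and $\vartheta=1/\rho$ are $A^2(1-\rho^2)-1$ and $[A(1-\rho)-1]/\rho$, and both are nonnegative. This proves (21). Three cases remain.

(I) $\sqrt\alpha\ge A_0k$.

Take $A=\sqrt\alpha/k$ in (21). Then (19) and (18) give $\Gamma_1\le|1+\sqrt\alpha s_0|\,\|F(s_0)\|\le\Gamma_2$.

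(II) $\sqrt\alpha<A_0k$ and $\eta\ge2/7$.

Since $A_0<5/2$, we have $\alpha t^2\le A_0^2\rho^2\le8\rho^2$. Therefore
$$|1-8\zeta|^2=1+\rho^2(64-16/\eta)\ge1+8\rho^2\ge1+\alpha t^2.$$
By (17), $\Gamma_1\le1/\sigma\le\Gamma_2$.

(III) $\sqrt\alpha<A_0k$ and $\eta<2/7$.

Here $A_0<7/5$ and $k<3/5$, and (20) gives $\vartheta>7/2$. In particular $\operatorname{Re}s_0=p|s_0|^2>0$, and
$$|1+A_0ks_0|^2=1+2A_0k\Big(1+\frac{A_0}{\vartheta-1}\Big)\operatorname{Re}s_0\le1+3\operatorname{Re}s_0.$$
Combining this with (19) and (21), we obtain
$$\Gamma_1\le\sqrt{1+3\operatorname{Re}s_0}\;\|F(s_0)\|.\tag{22}$$

We absorb the square root using the inverse Joukowski map, as in the classical Bernstein–Walsh estimate [15]. Let
$$m(s)=\tfrac32s+\sqrt{1+\tfrac94s^2},$$
with the principal root on $\operatorname{Re}s>0$, extended continuously to the imaginary axis. For $\operatorname{Re}s>0$ we have $\operatorname{Re}m>0$ and $m-1/m=3s$. Thus $3\operatorname{Re}s=(1-|m|^{-2})\operatorname{Re}m$. It follows that $|m|>1$ and
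$$3\operatorname{Re}s\le|m|-1/|m|\le|m|^2-1.\tag{23}$$

We next bound $mF$ on the imaginary axis. If $|\omega|\le2/3$, then $|m(\mathbf j\omega)|=1$, and $\|F(\mathbf j\omega)\|\le\Gamma_2$ by (18).

If $|\omega|>2/3$, then $|m(\mathbf j\omega)|\le3|\omega|\le8\omega^2-1$. The point $\zeta'=\omega^2/(1+\mathbf jk\omega)$ satisfies
$$(1+\mathbf jk\omega)(1-8\zeta')=1-8\omega^2+\mathbf jk\omega,$$
so $|1-8\zeta'|\ge1$. By (17) and (18),
$$\|F(\mathbf j\omega)\|=\frac1{|1+\mathbf jk\omega|\,\psi(\zeta')}\le\frac1{\sigma(8\omega^2-1)}\le\frac{\Gamma_2}{|m(\mathbf j\omega)|}.$$

Thus $\|mF\|\le\Gamma_2$ on the whole axis. The function $mF$ is holomorphic in the right half-plane and vanishes at infinity, so the same bound holds at $s_0$. Now (22) and (23) give $\Gamma_1\le\Gamma_2$. ∎

This identifies the digraphs on which weak coupling favors the absolute protocol for all gains, as it does on every connected undirected graph.

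**Corollary 1.** *Let $\mathcal G$ have a spanning tree. If $\nu<\infty$, the absolute protocol outperforms the relative one on $\kappa\mathcal G$ for all $0<\kappa\le\sigma^2/(24\nu^2\|M\|)$. If $\nu=\infty$, it does so for no $\kappa>0$.*

**Proof.** The second statement follows from part 1) of Theorem 4.

Let $\nu<\infty$, and suppose that $\psi(\zeta)<\sigma$ at $\zeta=p+\mathbf jq$. Since $h=\sigma$, (3) gives $p>0$. Also $p<\|M\|+\sigma\le2\|M\|$. From
$$\sigma+p>\psi(\mathbf jq)\ge\sigma\sqrt{1+q^2/\nu^2}$$
we get $q^2<(\nu/\sigma)^2p(2\sigma+p)$. Hence $|\zeta|^2<6\|M\|(\nu/\sigma)^2p$. For the stated $\kappa$, this gives $|\kappa\zeta|^2<\frac14\operatorname{Re}(\kappa\zeta)$, that is, $|1-8\kappa\zeta|<1$. As $\|\kappa M\|\le1/24$, Theorem 5 applies to $\kappa M$. ∎

Finally, consider a leader-follower network. One undisturbed leader rests at the origin, every follower is reachable from it, and $y$ consists of the followers' positions and velocities. The closed loops are again described by $P_1$ and $P_2$, with $M$ now the grounded Laplacian. Its eigenvalues have positive real parts, so all the results above apply with the indices of this matrix.

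**Corollary 2.** *In such a network, the absolute protocol outperforms the relative one under strong damping if every follower has weighted in-degree below $1$. It does so for all gains if every follower has weighted in- and out-degree at most $1/8$.*

**Proof.** We use positivity, as in [9]. Let $c$ be at least the largest in-degree. The matrix $N=cI-M$ is entrywise nonnegative, and its spectral radius is less than $c$ by the Perron–Frobenius theorem. For $|c-\zeta|\ge c$, the series
$$(M-\zeta I)^{-1}=\sum_{l\ge0}\frac{N^l}{(c-\zeta)^{l+1}}$$
is therefore dominated entrywise by $cM^{-1}/|c-\zeta|$. Hence $\psi(\zeta)\ge\sigma|1-\zeta/c|$.

Taking $\zeta=\mathbf jt$ gives $\nu\le c$, and Theorem 4 yields the first statement. For the second, take $c=1/8$. All absolute row and column sums of $M$ are at most $1/4$, so $\|M\|\le1/4$ and Theorem 5 applies. ∎

## 4. Examples

If $M$ is normal, as it is for circulant graphs, then $\psi(\zeta)=\min_\lambda|\lambda-\zeta|$. In that case
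$$\sigma=\min_\lambda|\lambda|,\qquad h=\min_\lambda\operatorname{Re}\lambda,\qquad\mu=h\max_\lambda\frac{|\lambda|}{\operatorname{Re}\lambda}.$$

**Example 1 (directed rings).** For the directed ring with $n\ge3$ vertices and weight $\kappa$, the eigenvalues of $M$ are $\kappa(1-e^{2\pi\mathbf jl/n})$ with $1\le l<n$. Hence
$$\sigma=\mu=2\kappa\sin(\pi/n),\qquad h=2\kappa\sin^2(\pi/n)<\sigma,\qquad\nu=\infty.$$
By Theorem 4, the relative protocol outperforms the absolute one if and only if $2\kappa\sin(\pi/n)\ge1$. For unit weights this means $n\le6$. The absolute protocol never outperforms the relative one, however small $\kappa$ is.

For $n=6$ and $\kappa=1$, the smallest real part of an eigenvalue is $1/2$. Substituting this number for $\lambda_2$ in the undirected rule would select the wrong protocol.

**Example 2 (directed paths).** Let $n$ followers form a directed path behind a leader, with weight $\kappa$. Then $M=\kappa(I-S)$, where $S$ is the lower shift matrix, and every eigenvalue equals $\kappa$. We have
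$$\frac1h\ge\|M^{-1}\|\ge\frac{\mathbf 1^\top M^{-1}\mathbf 1}n=\frac{n+1}{2\kappa}.$$
The finite Neumann series gives
$$\frac\mu h\le\sup_t\sum_{l=1}^n\frac{|t|}{(1+t^2)^{l/2}}\le\sum_{l=1}^nl^{-1/2}\le2\sqrt n.$$
Thus $\mu<4\kappa/\sqrt n$, and the relative protocol fails to outperform the absolute one once $n\ge16\kappa^2$. For leader-follower networks, no size-independent lower bound on the eigenvalues can therefore replace the condition $\sigma\ge1$.

**Example 3 (the damping restriction is needed).** Take four agents indexed modulo $4$, with $a_{i,i+1}=1/4$, $a_{i,i+2}=1$ and no other edges. The eigenvalues of $M$ are $1/2$ and $(9\pm\mathbf j)/4$. Then $\sigma=1/2$ and $\psi(\mathbf jt)^2\ge\frac14+\frac12t^2$, so $\nu\le1/\sqrt2$. The absolute protocol thus outperforms the relative one under strong damping. At $\beta^2/\alpha=1/36$, however, Lemma 3 gives $\gamma_1=\infty$ and $\gamma_2<\infty$.

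## 5. Conclusion

We extended the selection theorem of [1] to all weighted digraphs with a spanning tree. Under strong damping, the relative protocol is preferable if $\mu>1$, the absolute protocol is preferable if $\nu<1$, and the choice depends on the gains if $\mu<1<\nu$. For unrestricted gains, $\sigma\ge1$ selects the relative protocol, and sufficiently weak coupling selects the absolute protocol exactly when $\nu<\infty$.

Two questions remain open. We have not decided the boundary cases $\mu=1$ and $\nu=1$ for general nonsymmetric $M$. For unrestricted gains, our necessary and sufficient conditions coincide for symmetric $M$ and for directed rings, but not in general, and we do not claim that the constants in Theorem 5 are optimal.
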